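# A Short Proof of an Amended Elbow-Point Theorem for Screening with Non-Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Summary:** Zhang (2017) ranks covariates by the reciprocal BIC of marginal exponential power mixture regressions and states that an elbow of the scree plot recovers the active set. This article proves that conclusion from Bernstein's inequality on a single finite grid. We keep the original margin, covariate tail and signal conditions, with a bounded number of components and every signal exponent $0<\kappa<1/2$. A further condition, invoked but not displayed in the original text, is replaced by explicit requirements on the response and the dimension. We assume that some covariate is inactive, and we amend the statement in two places. The BIC values must share a sign, with a baseline away from zero, and the constant that calibrates the threshold must lie below the smallest normalized likelihood gain, which we prove is positive. Examples show that the conclusion can fail without the common sign, or when that constant reaches or exceeds the gain.

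**Key words:** Bernstein's inequality, BIC, elbow point, exponential power mixtures, variable screening.

## 1. Introduction

When covariates greatly outnumber observations, it is usual to discard most of them by fitting one covariate at a time. Fan and Lv (2008) justified this practice for linear models, and Fan and Song (2010) did so for generalized linear models. For heterogeneous populations, Zhang (2017) proposed to fit a mixture regression to each covariate, sort the reciprocal BIC values, and cut the list at an elbow. Theorem 1 of that paper states that the cut recovers the active covariates with probability tending to one. Later work on screening with mixtures concerns other procedures, such as homogeneity tests (Wang et al., 2023) and joint screening (Jing et al., 2025). We know of no other proof of the elbow theorem.

A proof has three issues to address. First, mixture log-likelihoods are not concave, so the convexity argument of Fan and Song (2010) does not apply. Secondly, the signal $n^{-2\kappa}$ can be smaller than the sampling error $n^{-1/2}$ of a BIC value. Finally, the signal condition compares each covariate with its own background model, whereas a ranking needs a common baseline. The theory in Zhang (2017) is set up in terms of local function classes, their empirical entropies and a convergence rate for the marginal estimators, in the manner of Städler et al. (2010).

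Here we work with likelihood values only. The marginal models are nested, so only the largest one matters. One application of Bernstein's inequality on a grid then compares every BIC value with the same random baseline, and this baseline cancels from the elbow rule. The proof uses no chaining, peeling, empirical entropy, estimator rate or consistency of order selection. It establishes the theorem under the conditions of Section 3, where the differences from the original statement are listed.

Several ideas are borrowed. Truncation and the use of likelihood gains over the best covariate-free model appear in Fan and Song (2010, Sections 4 and 6). Our bound (A.2) has the form of Lemma 2 of Städler et al. (2010), who also combine it with a quadratic margin. We prove it directly. Discretizing a Lipschitz class to obtain fast rates is standard; see, for example, Grünwald and Mehta (2016).

Section 2 describes the procedure and Section 3 states the theorem. Section 4 gives the examples, and Section 5 concludes. All proofs are in Section 6.

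## 2. Methodology

Let $(y_i,\mathbf x_i)$, $1\le i\le n$, be independent copies of $(y,\mathbf x)$, where $\mathbf x=(x_1,\dots,x_{p_n})^T$. Their law may depend on $n$, and the true regression has $K_0\le K_n$ components.

### 2.1 *Marginal mixture regressions*

The $K$-component model for covariate $j$ is
$$
f_K(y|x_j,\theta)=\sum_{k=1}^K\frac{\pi_k\alpha_k}{2\sigma_k\Gamma(1/\alpha_k)}\exp\left(-\frac{|y-\beta_kx_j|^{\alpha_k}}{\sigma_k^{\alpha_k}}\right).
$$
The parameter $\theta=(\beta_k,\sigma_k^2,\alpha_k,\pi_k)_{k\le K}$ ranges over the compact set $\Xi_K$ defined by
$$
|\beta_k|\le\beta_u,\quad \sigma_b\le\sigma_k\le\sigma_u,\quad 1\le\alpha_k\le\alpha_u,\quad \pi_k\ge\pi_b,\quad \sum_k\pi_k=1 .
$$
The bounds are positive constants. Zhang (2017) takes $\pi_b$ arbitrarily small, and we take $\pi_b\le 1/(2K_n)$.

Covariate $j$ is *active* if the maximizer of $E\log f_{K_0}(y|x_j,\theta)$ over $\Xi_{K_0}$ has a non-zero slope. Let $J$ be the set of active covariates, written $J^*_{K_0}$ in the original, and let $s=|J|$. The screening statistic is
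$$
\mathrm{BIC}_j=\min_{1\le K\le K_n}\left\{-\max_{\theta\in\Xi_K}\frac1n\sum_{i=1}^n\log f_K(y_i|x_{ij},\theta)+\frac{(4K-1)\log n}{n}\right\}.
$$

### 2.2 *The elbow point*

Let $r_1\ge\dots\ge r_{p_n}$ be the sorted values of $1/\mathrm{BIC}_j$. For $2\le j\le p_n$, fit a least squares line to $\{(t,r_t):j\le t\le p_n\}$ and let $\mathrm{pr}_{j-1}$ be its value at $j-1$. The line through a single point is taken to be horizontal.

The original definition compares $\mathrm{pr}_{j-1}$ with $r_j$, although its index suggests $r_{j-1}$. We treat both readings. Given $c_*>0$, they are as follows.

* **Rule (a).** Let $\hat j$ be the largest $j$ with $r_{j-1}-\mathrm{pr}_{j-1}>c_*n^{-2\kappa}$, and select the top $\hat j-1$ covariates.
* **Rule (b).** Let $\hat j$ be the largest $j$ with $r_{j}-\mathrm{pr}_{j-1}>c_*n^{-2\kappa}$, and select the top $\hat j$ covariates.

The selected set is denoted by $\hat J_{\rm ac}$. It is empty if no index qualifies.

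## 3. Theory

Write $\Xi=\Xi_{K_n}$ and $\ell_j(\theta)=\log f_{K_n}(y|x_j,\theta)$. Let $L_j(\theta)$ and $\hat L_j(\theta)$ be the expectation and the sample mean of $\ell_j(\theta)$. Let $\theta_j^*$ maximize $L_j$ over $\Xi$, and define the Kullback–Leibler discrepancy
$$
R_j(\theta)=L_j(\theta_j^*)-L_j(\theta).
$$

On the subset $\Xi^0$ where all slopes vanish, $L_j$ and $\hat L_j$ do not depend on $j$, and we drop the subscript. Let $\theta^0$ maximize $L$ over $\Xi^0$, and put
$$
H_n=-L(\theta^0),\qquad B_0=-\hat L(\theta^0),\qquad \hat H_n=-\max_{\Xi^0}\hat L .
$$
Let $\theta_j^{*0}$ be $\theta_j^*$ with its slopes set to zero. There are two measures of signal,
$$
g_j=R_j(\theta^0),\qquad D_j=R_j(\theta_j^{*0}).
$$
Since $\theta_j^{*0}\in\Xi^0$, they satisfy $0\le g_j\le D_j$.

The following conditions are those of Zhang (2017), imposed only at $K=K_n$.

**(C1):** For all $j$ and $\theta\in\Xi$, we have $R_j(\theta)\ge\|\theta-\theta_j^*\|^2/d_{K_n}^2$ after a suitable relabelling of the components of $\theta$.

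**(C2):** There are positive constants $b_0,b_1,\nu_0$ such that $P(|x_j|>t)\le b_1\exp(-b_0t^{\nu_0})$ for all $j$ and $t>0$.

**(C4):** For constants $0<\kappa<1/2$ and $c_9>0$, we have $\max_{j\notin J}D_j=o(n^{-2\kappa})$ and $\min_{j\in J}D_j\ge c_9n^{-2\kappa}$.

The original (C1) has a second clause, which we read as identifiability of the model and do not use. The original theorem also invokes a Condition (C3), which is not displayed in the text available to us. In its place we use the following, with $a=\alpha_u+1/2$ and $t_n=\log(np_n)$.

**(C3′):** The moment $E|y|^{2a}$ and the conditional density of $y$ given $\mathbf x$ are bounded by a constant. There are levels $V_n\ge1$ such that $n\{P(|y|>V_n)+p_n\exp(-b_0V_n^{\nu_0})\}\to0$ and
$$
\lambda_n:=\sqrt{t_n/n}+V_n^at_n/n=o(n^{-\kappa}).
$$

The density bound holds for any exponential power mixture whose scales are bounded below. The rate requirement follows from $V_n^{2a}t_n=o(n^{1-2\kappa})$, the type of restriction used by Fan and Song (2010, Theorem 4). If $y$ also obeys the tail bound in (C2), we can take $V_n=\max\{1,(2t_n/b_0)^{1/\nu_0}\}$. This allows $\log p_n=O(n^b)$ for every $0<b<\min\{1-2\kappa,\,(1-\kappa)/(1+a/\nu_0)\}$.

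The scree plot needs an inactive tail. Moreover, taking reciprocals is unstable near zero and reverses order only among numbers of the same sign. We therefore add the following condition.

**(C0):** We have $s<p_n$ and $\liminf|H_n|>0$. With probability tending to one, the values $\mathrm{BIC}_j$ are all positive or all negative.

Under the other conditions, the last two requirements hold whenever the conditional entropy $-E\log f(y|\mathbf x)$ exceeds a positive constant (see the end of Appendix A). This covers every mixture regression with standard normal errors.

Finally, define the smallest normalized gain
$$
\gamma=\liminf_{n\to\infty}\,n^{2\kappa}\min_{j\in J}g_j\in[0,\infty],
$$
where an empty minimum is $\infty$. The threshold condition is
$$
P\left(c/c_*\ge\hat H_n^2\right)\to1. \tag{3.1}
$$
Zhang (2017) imposes (3.1) with $c=c_9$. Since (C4) remains true when $c_9$ is decreased, our restriction $c<\gamma$ amounts to specifying how small $c_9$ must be taken.

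**THEOREM 1:** *Suppose that $K_n=O(1)$, $d_{K_n}=O(1)$, and that* (C0), (C1), (C2), (C3′) *and* (C4) *hold.*

*(i) There is a constant $C$ such that $D_j\le Cg_j$ for all $j$. In particular, $\gamma\ge c_9/C>0$.*

*(ii) If $c_*>0$ satisfies (3.1) for some constant $0<c<\gamma$, then under Rule (a)*
$$
P(\hat J_{\rm ac}=J)\to1 .
$$
*The same holds under Rule (b) if $s\ge2$ and $p_n-s\to\infty$.*

The proof rests on one inequality. With probability tending to one, simultaneously for all $j$,
$$
|B_0-\mathrm{BIC}_j-g_j|\le C\lambda_n\left(\sqrt{g_j}+\lambda_n\right). \tag{3.2}
$$
The error is $o(n^{-2\kappa})$ for an inactive covariate and $o(g_j)$ for an active one.

## 4. Examples

The following examples explain the amendments. In each, $K_0=K_n=1$, $p_n=n$ and $J=\{1,2\}$. All variables not defined by a formula are independent standard normal. The set $\Xi$ is large enough to contain the Gaussian parameters involved in its interior. Conditions (C1), (C2), (C3′) and (C4) hold, and the failures occur under both rules. The verifications are in Appendix B.

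*Example 1 (mixed signs).* Let $y=x_1+(x_2+\varepsilon)/10$. Only the sign requirement in (C0) fails. The strongest covariate is ranked last with probability tending to one, so $P(\hat J_{\rm ac}=J)\to0$ for every $c_*$.

*Example 2 (the case $c=c_9>\gamma$).* For a small fixed $\eta>0$, let
$$
x_2=w+\eta(z^3-3z)+n^{-\kappa}z,\qquad x_1=z-x_2,\qquad y=(x_1+x_2+\varepsilon)/\sqrt2 .
$$
Condition (C0) holds. There are constants $c_9$ and $c_*$ satisfying (C4) and (3.1) with $c=c_9$, for which $P(\hat J_{\rm ac}=J)\to0$.

*Example 3 (the case $c=c_9=\gamma$).* Let $\kappa=1/3$, $h=n^{-1/3}$ and
$$
y=\exp(-n^{-1/4})\,y',\qquad y'=x_1/\sqrt2+hx_2+(1/2-h^2)^{1/2}\varepsilon .
$$
Condition (C0) holds. There is a constant $c_*$ satisfying (3.1) with $c=c_9=\gamma=1/2$, for which $\limsup P(\hat J_{\rm ac}=J)\le1/2$.

## 5. Discussion and Conclusion

Under the conditions of Section 3, consistency of the elbow follows from (3.2) and the boundedness of least squares extrapolation. Examples 2 and 3 show that the range $c<\gamma$ cannot be enlarged in general. The extra requirements for Rule (b) come from its indexing. It never selects exactly one covariate, and it detects only the fraction $1-4/(p_n-s+1)$ of the jump.

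The Web-based supplement of Zhang (2017), which contains the original proof, was not available to us. Our comparison of methods rests on the apparatus introduced in the main text, and some elementary steps may coincide with that proof. For the same reason, we cannot say whether the original (C3) implies (C3′) or excludes any of our examples.

## 6. Supplementary Materials

### Appendix A: *Proof of Theorem 1*

The letter $C$ denotes constants that do not depend on $n$, $j$ or $\theta$. We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $\bar W$ is the mean of $n$ independent copies of $W$, where $|W|\le b$ and $EW^2\le v$, then for every $u>0$,
$$
P\left(|\bar W-EW|>\sqrt{2vu/n}+bu/n\right)\le2e^{-u}.
$$

**Step 1: a uniform deviation bound.** Consider the logarithm of one summand of $f_{K_n}$, and put $\xi=(y-\beta_kx_j)/\sigma_k$. This logarithm and its partial derivatives are bounded by a constant times
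$$
1+|x_j||\xi|^{\alpha_k-1}+|\xi|^{\alpha_k}(1+|\log|\xi||),
$$
with one-sided derivatives at the kink when $\alpha_k=1$. The map $(v_k)\mapsto\log\sum_ke^{v_k}$ is 1-Lipschitz in the maximum norm. Hence, with $F_j=C(1+|y|+|x_j|)^a$,
$$
|\ell_j(\theta)|\le F_j,\qquad |\ell_j(\theta)-\ell_j(\theta')|\le F_j\|\theta-\theta'\|,\qquad EF_j^2\le C. \tag{A.1}
$$

Let $Z_j(\theta)=(\hat L_j-L_j)(\theta)-(\hat L_j-L_j)(\theta_j^*)$. We claim that, with probability tending to one,
$$
|Z_j(\theta)|\le C\lambda_n(\|\theta-\theta_j^*\|+\lambda_n)\quad\text{for all } j \text{ and all }\theta\in\Xi. \tag{A.2}
$$

By (C2) and (C3′), the event $\Omega$ that all $|y_i|$ and $|x_{ij}|$ are at most $V_n$ has probability tending to one. Let $I_j$ be the indicator of $\{|y|\le V_n,|x_j|\le V_n\}$. Take an $n^{-2}$-net of $\Xi$ with at most $Cn^{8K_n}$ points. For a net point $\theta\ne\theta_j^*$, put
$$
W=\{\ell_j(\theta)-\ell_j(\theta_j^*)\}/\|\theta-\theta_j^*\| .
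$$
By (A.1), $|WI_j|\le CV_n^a$ and $EW^2\le C$. By the Cauchy–Schwarz inequality,
$$
|EW-E(WI_j)|\le CP(I_j=0)^{1/2}\le Cn^{-1/2}.
$$
Apply Bernstein's inequality to $WI_j$ with $u=(8K_n+1)t_n$. Summed over $j$ and the net, the failure probabilities are at most $C/n$. On $\Omega$, the sample means of $W$ and $WI_j$ agree. Thus, with probability tending to one, $|Z_j(\theta)|\le C\lambda_n\|\theta-\theta_j^*\|$ for all $j$ and all net points.

On $\Omega$, moving $\theta$ to its nearest net point changes $Z_j$ by at most $CV_n^an^{-2}\le C\lambda_n^2$. This proves (A.2).

**Step 2: proof of (3.2).** Work on the event (A.2). Both $Z_j$ and $R_j$ are invariant under relabelling, so (C1) gives $|Z_j|\le C\lambda_n(\sqrt{R_j}+\lambda_n)$. Completing the square, for every $\theta$,
$$
\hat L_j(\theta)-\hat L_j(\theta_j^*)=Z_j(\theta)-R_j(\theta)\le C\lambda_n^2 .
$$

A mixture with $K<K_n$ components has a weight of at least $1/K\ge2\pi_b$. Splitting that component into two equal parts shows that the models are nested. Therefore $\mathrm{BIC}_j$ differs from $-\max_\Xi\hat L_j$ by at most $4K_n(\log n)/n\le C\lambda_n^2$, and so
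$$
|\mathrm{BIC}_j+\hat L_j(\theta_j^*)|\le C\lambda_n^2. \tag{A.3}
$$
Now $B_0+\hat L_j(\theta_j^*)=g_j-Z_j(\theta^0)$ and $R_j(\theta^0)=g_j$. Inequality (3.2) follows.

**Step 3: proof of part (i).** Let $\beta_k$ denote the slopes of $\theta_j^*$, and put $\bar\beta=\max_k|\beta_k|$. Condition (C1) at $\theta^0$ gives $\bar\beta^2\le Cg_j$, so it suffices to show that $D_j\le C\bar\beta^2$. If $\bar\beta>\beta_u/2$, this holds because $D_j\le C$ by (A.1).

Otherwise, let $f^{(t)}$ be the density at $\theta_j^*$ with all slopes multiplied by $t$. Then $f^{(2)}$ belongs to the model, so $E\log f^{(2)}\le E\log f^{(1)}$. Hence
$$
D_j\le E\log\frac{(f^{(1)})^2}{f^{(0)}f^{(2)}} .
$$
With $\mu_k=\beta_kx_j$, put
$$
\Delta_k=\sigma_k^{-\alpha_k}\left(|y|^{\alpha_k}+|y-2\mu_k|^{\alpha_k}-2|y-\mu_k|^{\alpha_k}\right)\ge0 .
$$
The $k$-th summand of $f^{(1)}$ is $e^{\Delta_k/2}$ times the geometric mean of the $k$-th summands of $f^{(0)}$ and $f^{(2)}$. The Cauchy–Schwarz inequality therefore gives $D_j\le\sum_kE\Delta_k$.

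Dropping the index $k$, for $\alpha>1$ we have
$$
\sigma^\alpha\Delta=\int_{-|\mu|}^{|\mu|}(|\mu|-|v|)\,\alpha(\alpha-1)|y-\mu-v|^{\alpha-2}\,dv .
$$
Condition on $\mathbf x$ and consider the factor $\alpha(\alpha-1)|y-\mu-v|^{\alpha-2}$. The region $|y-\mu-v|\le1$ contributes at most $C$ to its expectation, because the conditional density is bounded and $\int_{-1}^1\alpha(\alpha-1)|t|^{\alpha-2}dt=2\alpha$. Outside that region the factor is at most $CF_j$. Thus
$$
E\Delta\le C\bar\beta^2E(x_j^2F_j)\le C\bar\beta^2 .
$$
The constant does not depend on $\alpha$, so Fatou's lemma extends the bound to $\alpha=1$. This proves (i).

**Step 4: proof of part (ii).** By (A.1) and Chebyshev's inequality, $B_0=H_n+O_p(n^{-1/2})$ and $|H_n|\le C$. On the event (A.2), every $\theta\in\Xi^0$ satisfies
$$
\hat L(\theta)-\hat L(\theta^0)\le Z_1(\theta)-Z_1(\theta^0)\le C\lambda_n .
$$
Hence $\hat H_n=H_n+O_p(\lambda_n)$, and (3.1) gives $c_*H_n^2\le c+o(1)$.

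Fix $c'$ with $c<c'<\gamma$. By (3.2), (C4) and $g_j\le D_j$, with probability tending to one,
$$
\max_{j\notin J}|\mathrm{BIC}_j-B_0|=o(n^{-2\kappa}),\qquad \max_{j\in J}\mathrm{BIC}_j\le B_0-c'n^{-2\kappa}.
$$
By (C0), again with probability tending to one, $B_0$ is bounded away from zero, and $B_0$, $B_0-c'n^{-2\kappa}$ and all $\mathrm{BIC}_j$ share a sign. The active covariates then occupy the first $s$ ranks. Writing $u_t=r_t-1/B_0$, we obtain
$$
\omega:=\max_{t>s}|u_t|=o_p(n^{-2\kappa})
$$
and, if $s\ge1$,
$$
u_s\ge\frac{c'n^{-2\kappa}}{B_0(B_0-c'n^{-2\kappa})}\ge\left\{\frac{c'}{c}-o_p(1)\right\}c_*n^{-2\kappa}.
$$

The least squares line through $m=p_n-j+1\ge2$ consecutive points gives
$$
\mathrm{pr}_{j-1}=\sum_{l=1}^mw_l\,r_{j-1+l},\qquad w_l=\frac{4m+2-6l}{m(m-1)}.
$$
These weights sum to one and decrease from $4/m$ to $-2/m$, so $\sum_l|w_l|\le4$. Consequently $|\mathrm{pr}_{j-1}-1/B_0|\le4\omega$ whenever $j>s$, and this also holds when $m=1$.

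Under Rule (a), the tested difference is at most $5\omega$ for $j>s+1$. If $s\ge 1$, it is at least $u_s-4\omega$ for $j=s+1$.

Under Rule (b), it is at most $5\omega$ for $j>s$. For $j=s\ge2$, it is at least $\{1-4/(p_n-s+1)\}u_s-4\omega$.

Since $c'/c>1$, each rule selects exactly the first $s$ ranks with probability tending to one. ∎

*The sufficient condition for (C0).* Steps 1 and 2 do not use (C0). Together with Chebyshev's inequality, they give $\mathrm{BIC}_j=H_n-g_j+o_p(1)$ uniformly in $j$. Non-negativity of the Kullback–Leibler divergence gives
$$
H_n\ge H_n-g_j=-L_j(\theta_j^*)\ge-E\log f(y|\mathbf x),
$$
which proves the assertion made after (C0).

### Appendix B: *Verification of the examples*

Here $\theta=(\beta,\sigma^2,\alpha)$, and we write $H=\frac12\log(2\pi e)$. Conditions (C2) and (C3′) hold with $\nu_0=2/3$ and $\lambda_n=O(\sqrt{(\log n)/n})$.

If $(y,x_j)$ is centred, non-degenerate and jointly Gaussian, the marginal model is correctly specified and identifiable. Its three scores are linearly independent. Thus $L_j$ has a unique maximizer, which is interior and has a negative definite Hessian, and compactness gives (C1).

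In all three examples, $y$ contains an independent Gaussian summand. Hence $L_j$ is jointly smooth in $\theta$ and in the coefficients defining the example. Under small changes of those coefficients, (C1) therefore persists with a common constant, and the maximizer remains the only critical point in a fixed neighbourhood.

For $j\ge3$ we have $g_j=D_j=0$, while $g_1$ is bounded away from zero. In Examples 2 and 3, the conditional entropy tends to $\frac12\log(\pi e)>0$, so (C0) holds. There, Step 4 shows that, outside an event of vanishing probability, selecting $J$ under either rule requires
$$
u_2+4\omega>c_*n^{-2\kappa}. \tag{B.1}
$$
By (3.2), $\omega=O_p(\lambda_n^2)$.

*Example 1.* Uniformly in $j$, $\mathrm{BIC}_j$ converges in probability to $\frac12\log\{2\pi e\operatorname{Var}(y|x_j)\}$. The conditional variance is $0.02$ for $j=1$, $1.01$ for $j=2$ and $1.02$ otherwise. Only the first limit is negative, so $x_1$ is ranked last.

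*Example 2.* Put $h=n^{-\kappa}$. Since $y\sim N(0,1)$, we have $H_n=H$ and $\theta^0=(0,2,2)$. Also
$$
\partial_\beta L_2(0,\sigma^2,\alpha)=\alpha\sigma^{-\alpha}E\{x_2\operatorname{sgn}(y)|y|^{\alpha-1}\},\qquad E(x_2|y)=2^{-3/2}\eta(y^3-3y)+hy/\sqrt2 .
$$
The gradient of $L_2$ at $\theta^0$ is therefore $(h/\sqrt2,0,0)$.

At $h=0$, the point $\theta^0$ is thus the maximizer. Let $-A$ be the Hessian there. Gaussian integration by parts gives
$$
-A_{13}=2^{-3/2}\eta\,E\{(y^4-3y^2)\log|y|\}=2^{-3/2}\eta\ne0 .
$$
Since $A$ is positive definite, $q=(A^{-1})_{11}$ satisfies $A_{11}q>1$.

By the implicit function theorem, $\theta_2^*-\theta^0=A^{-1}(h/\sqrt2,0,0)^T+O(h^2)$. Taylor expansion at $\theta_2^*$ then yields
$$
g_2/h^2\to q/4=\gamma,\qquad D_2/h^2\to A_{11}q^2/4>\gamma .
$$
Choose constants with $\gamma<c_*H^2<c_9<A_{11}q^2/4$. Then (C4) holds for large $n$, and (3.1) holds with $c=c_9$. However, (3.2) gives $u_2=\{\gamma/H^2+o_p(1)\}h^2$, so the probability of (B.1) tends to zero.

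*Example 3.* Here $H_n=H-n^{-1/4}$ and $g_2=-\frac12\log(1-h^2)\ge h^2/2$. Thus $\gamma=1/2$ and (C4) holds with $c_9=1/2$. Take $c_*=1/(2H^2)$. Since $\hat H_n=H-n^{-1/4}+O_p(\lambda_n)$, condition (3.1) holds with $c=1/2$.

The difference $\ell_2(\theta_2^*)-\ell_2(\theta^0)$ has mean $g_2$. It equals $hx_2y'$ plus $h^2$ times a quadratic polynomial in $(x_2,y')$ with bounded coefficients. By (A.3) and the central limit theorem,
$$
B_0-\mathrm{BIC}_2=g_2+hn^{-1/2}N_n+O_p(\lambda_n^2),
$$
where $N_n$ converges in law to $N(0,1)$. Dividing by $B_0\,\mathrm{BIC}_2=H^2+O_p(n^{-1/4})$ gives
$$
u_2+4\omega=c_*h^2\left[1+2n^{-1/6}\{N_n+o_p(1)\}\right].
$$
Hence the probability of (B.1) tends to $1/2$. ∎
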